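\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Zig-Zag Numberlink on Rectangles with Any Number of Colours:\\
An Exponential Gap Threshold, a Kernel,\\ and a Fixed-Parameter Linear-Time Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zig-Zag Numberlink asks for $k$ disjoint paths that join $k$ given pairs of cells and cover an
$R\times C$ rectangle. Adcock et al.\ proved it NP-complete and asked whether it is polynomial for
fixed $k$, or even fixed-parameter tractable. Polynomial algorithms were known for $k=1$ (Itai,
Papadimitriou and Szwarcfiter) and $k=2$ (Zzyzek). We answer both questions positively. Deleting two
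lines from a run of more than $2^{O(k)}$ endpoint-free rows or columns never changes solvability.
This is optimal up to the constant in the exponent, since a run of $2^{k-1}-1$ lines can be needed
in full. It follows that every instance is equivalent to one of $O(k^2)$ bits. For fixed $k$,
solvability is decided with a constant number of arithmetic operations, and a solution is
constructed in time $O(RC)$. The proof keeps a given solution near the endpoints and rebuilds it
everywhere else.
\end{abstract}

\section*{AI disclosure}
This paper was written by an AI model (Claude). Its proofs use no computer search and have not been
formalized.

\section{Introduction}

A Numberlink puzzle consists of a rectangular board on which $k$ pairs of cells are marked, one
pair per colour. The task is to draw disjoint paths between the cells of each pair. In Zig-Zag
Numberlink the paths must also leave no cell empty. Adcock et al.~\cite{adcock} proved this problem
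NP-complete when $k$ is part of the input. They closed their paper by asking whether it is solvable
in polynomial time for every constant $k$, and if so whether it is fixed-parameter tractable.

Two values of $k$ are understood. The case $k=1$ is the theorem of Itai, Papadimitriou and
Szwarcfiter (IPS)~\cite{ips} on Hamiltonian paths. For $k=2$, Zzyzek~\cite{zzyzek} gave a finite
catalogue of obstructions for rectangles with both sides at least $11$. Together with dynamic
programming on thinner rectangles, it decides an instance in time $O(\max(R,C))$, and a solution is
built in time $O((R+C)RC)$.

The proof in~\cite{zzyzek} repeatedly \emph{shortens a gap}, that is, deletes two lines from a
maximal run of rows or columns without endpoints. Inserting the lines again always preserves
solvability. That deleting them does so is deduced from the catalogue, whose proof is a computation
specific to two pairs, and three or more pairs are left open. We justify the deletion directly, for
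every $k$.

Let $g(k)$ be the least integer $g\ge2$ such that, in instances with $k$ pairs, shortening a gap of
more than $g$ lines never changes solvability. A priori $g(k)$ could be infinite.

\begin{theorem}[Main theorem]\label{thm:main}
For all $k\ge1$,
\[
2^{k-1}-1\;\le\; g(k)\;\le\;2^{O(k)} .
\]
An instance with $k$ pairs, placed anywhere on any $R\times C$ rectangle, is reduced by
$O(k\log k)$ arithmetic operations to an equivalent instance with $k$ pairs and both sides at most
$2^{O(k)}$. With $f(k)=2^{2^{O(k)}}$, its solvability is decided in $f(k)$ operations, independently
of $R$ and $C$, and a solution, if there is one, is found in time $O(RC)+f(k)$.
\end{theorem}

With coordinates in binary, the reduced instance is a kernel of $O(k^2)$ bits. In particular, for
each $k$ a finite computable catalogue describes all unsolvable instances: they are those that reduce
to a member of the catalogue. Our constants are large, and for $k=2$ the explicit catalogue
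of~\cite{zzyzek} remains the practical test.

\paragraph{Contributions.}
\begin{itemize}
\item A fixed-parameter algorithm, linear in the size of the output for each $k$, which answers the
  two questions of~\cite{adcock} (Section~\ref{sec:algorithm}).
\item A quadratic gap threshold for rectangles of a given width, independent of the number of pairs
  (Section~\ref{sec:bands}).
\item The bound $g(k)\le2^{O(k)}$ for all rectangles (Sections~\ref{sec:arcs}
  and~\ref{sec:proofA}).
\item Explicit instances showing that the exponential is necessary (Section~\ref{sec:proofB}).
\end{itemize}

\section{Definitions}\label{sec:defs}

An \emph{instance} is an $R\times C$ rectangle of cells $(r,c)$ with $2k$ distinct \emph{endpoints}
$s_1,t_1,\dots,s_k,t_k$. Cells that share a side are adjacent. A \emph{solution} is a family of
vertex-disjoint paths from $s_i$ to $t_i$, $1\le i\le k$, that covers all cells.

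\paragraph{Lines and gaps.}
We use the vocabulary of~\cite{zzyzek}. Rows and columns are \emph{lines}, a line without endpoints
is \emph{free}, and a maximal interval of free rows or of free columns is a \emph{gap}. To
\emph{shorten} a gap of at least three lines is to delete two consecutive lines from it.

\paragraph{Shades and signs.}
The sign, or shade, of a cell is $\sigma(r,c)=(-1)^{r+c}$, and $\sigma(U)$ is the sum of the signs
in a set $U$. Signs alternate along a path. So if disjoint paths cover exactly $U$, then
\begin{equation}\label{eq:parity}
\sigma(U)=\tfrac12\sum_{x\text{ an end of a path}}\sigma(x),
\end{equation}
where a one-cell path contributes its cell twice.

\paragraph{Bands and fillings.}
A \emph{band} is a rectangle of width $w$ and height $h$ with two words $X,Y\in\{0,1\}^w$, indexed
from $0$. Each $1$ of $X$ is a \emph{port}, an edge leaving the top row upward in that column. The
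ones of $Y$ are ports leaving the bottom row downward. A \emph{filling from $X$ to $Y$} is a family
of disjoint port-to-port paths that covers the band and uses every port. Its \emph{pairing} records
which ports are joined. The filling is \emph{parallel} if $X$ and $Y$ have equally many ones and,
for each $i$, it joins the $i$-th top port to the $i$-th bottom port.

\paragraph{Types and flux.}
A word has \emph{type} $(a,b)$ if it has $a$ ones in even positions and $b$ in odd positions. Its
\emph{flux} is $\phi=a-b$. Put $\alpha=\lceil w/2\rceil$ and $\beta=\lfloor w/2\rfloor$, so that
$0\le a\le\alpha$ and $0\le b\le\beta$. For a band, \eqref{eq:parity} reads
\begin{equation}\label{eq:balance}
\phi(X)=\phi(Y)\quad(h\text{ even}),\qquad
\phi(X)+\phi(Y)=2(\alpha-\beta)\quad(h\text{ odd}).
\end{equation}
A band satisfying \eqref{eq:balance} is \emph{balanced}.

\section{Related work}

\paragraph{Hamiltonian paths and path covers.}
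From IPS~\cite{ips} we use the following statement: \emph{in a rectangle of even area with both
sides at least $4$, any two cells of different shades are the ends of a Hamiltonian path.}
Before~\cite{zzyzek}, two pairs were treated by Makino~\cite{makino} on certain rectangles of width
$3$ and $4$, by Park and Ihm~\cite{parkihm} on cylinders and tori, and by
Keshavarz-Kohjerdi~\cite{kk} on rectangles with the endpoints on the border. The closest work
is~\cite{zzyzek}. We take from it the plan of shortening gaps until finitely many instances remain,
and the band extension lemma (Lemma~\ref{lem:extend}).

\paragraph{Disjoint paths.}
If cells may stay empty, the problem is fixed-parameter tractable in all graphs~\cite{rs}, by
deleting irrelevant vertices. That method does not apply when every vertex must be covered. Thilikos
and Wiederrecht~\cite{tw} study its limits for paths that must cover a prescribed vertex set. Our
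lower bound adapts the doubling construction of Adler and Krause~\cite{ak}. Their graph is a grid
with additional edges, and we realize the doubling in a plain rectangle.

\paragraph{Curves and strands.}
Matou\v{s}ek, Sedgwick, Tancer and Wagner~\cite{mstw} untangle two systems of curves on a planar
surface by a homeomorphism and bound the total number of crossings. Lemma~\ref{lem:untangle} is an
elementary statement of the same kind, with a bound for each cut separately. Flux conservation is
standard for fully packed loop models, and caps and cups are the usual generators of
Temperley--Lieb diagrams. We also use odd--even transposition sort~\cite[\S5.3.4]{knuth}, which
realizes any permutation of $p$ items in $p$ rounds of disjoint adjacent transpositions.

\section{Overview of the approach}\label{sec:overview}

The main theorem rests on two statements.

\begin{theorem}[Theorem A, long gaps can be shortened]\label{thm:A}
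There is an explicit function $G(k)=2^{O(k)}$ such that shortening a gap of more than $G(k)$ lines
in a solvable instance with $k$ pairs gives a solvable instance.
\end{theorem}

\begin{theorem}[Theorem B, a gap that cannot be shortened]\label{thm:B}
For every $k\ge3$ there is a solvable instance with $k$ pairs and a gap of $2^{k-1}-1$ rows whose
shortening is unsolvable.
\end{theorem}

The proof of Theorem~A has four parts.
\begin{enumerate}
\item \emph{Scale.} There is an $N\le2^{O(k)}$ such that the endpoints lie in boxes of total
  perimeter $O(N)$, at mutual distances much larger than $N$.
\item \emph{Thin rectangles.} If the width is at most $N$, the part of the solution inside the gap
  is replaced by a filling of height $O(N^2)$ with the same pairing.
\item \emph{Redrawing.} Otherwise we keep the solution in the boxes and regard the rest as $O(N)$
  curves. We redraw these with congestion $O(N)$, so that they fit into a coarse grid of tiles.
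\item \emph{Parity.} A curve can cover its tiles if its ends have different shades. We lead every
  curve through one band, the \emph{mixer}, where we may choose the shades. The only constraint on
  these choices is \eqref{eq:parity} for the whole rectangle.
\end{enumerate}

\section{The algorithm}\label{sec:algorithm}

\subsection{Band extension}

Consider two consecutive rows. A \emph{block} is a maximal interval of columns that are uncovered in
both. A vertical path edge between the two rows \emph{absorbs} a block next to it when it is replaced
by the U-shaped path through the block. The next lemma and its proof are from~\cite{zzyzek}. We
include the argument because we need it for any number of paths.

\begin{lemma}[Band extension]\label{lem:extend}
Let $r$ be a free row of a solution, or any row of a filling, of width $w$. If two rows are inserted
below $r$, the paths can be extended to cover them, with the same pairing. This takes time $O(w)$
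and changes only row $r$ and the new rows.
\end{lemma}
\begin{proof}
Count ports as edges. Suppose that $p$ cells of row $r$ have a downward edge, and prolong these
edges through the new rows. This leaves blocks $B_0,\dots,B_p$, some possibly empty. For any $j$,
the $p$ new vertical edges can absorb all blocks except $B_j$, each taking its neighbour on the side
away from $B_j$. We are done if some $B_j$ is empty.

Otherwise, every cell of row $r$ above a block has a horizontal edge, and each of the other $p$
cells has at most one. As there are $p+1$ blocks, some horizontal edge $xy$ has both ends above one
block $B_j$. Replace $xy$ by the path that steps down from $x$, goes round $B_j$, and steps up
to $y$.
\end{proof}

\subsection{Pseudocode}

\begin{algorithm}[ht]
\caption{Decision and construction for $k$ pairs}\label{alg:solve}
\begin{algorithmic}[1]
\State sort the coordinates of the endpoints and list the gaps of $I$
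\State $I^*\gets I$, with each gap length $\ell>G(k)$ replaced by whichever of $G(k)-1$, $G(k)$ has
  the parity of $\ell$
\State solve $I^*$ by exhaustive search
\If{$I^*$ has no solution} \Return \textsc{None} \EndIf
\State restore the deleted rows, then the deleted columns, two at a time
  \Comment{Lemma~\ref{lem:extend}}
\State \Return the resulting paths
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorems A and B]
Theorem~A and Lemma~\ref{lem:extend} give $g(k)\le G(k)$, so $I$ and $I^*$ in
Algorithm~\ref{alg:solve} are equivalent. Theorem~B gives the lower bound, which is trivial for
$k\le2$.

Each axis has at most $2k+1$ gaps. Thus $I^*$ is computed in $O(k\log k)$ operations, and its sides
are at most $2k+(2k+1)G(k)$. Trying all its edge sets takes time $2^{2^{O(k)}}$. To restore rows,
store the used edges row by row in a linked list. There are at most $R/2$ extensions, each of cost
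$O(C)$. Then transpose the representation and restore the columns in the same way. The total,
including reading off the paths, is $O(RC)$.
\end{proof}

\section{Bands and thin rectangles}\label{sec:bands}

\subsection{Gadgets and parallel fillings}

A \emph{gadget} is one of the following fillings of height two, or its left--right mirror image.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Gadget & Words & Paths\\
\midrule
exchange & $100\to001$ & $(0,0),(1,0),(1,1),(0,1),(0,2),(1,2)$\\
exchange & $110\to011$ & $(0,0),(1,0),(1,1)$ and $(0,1),(0,2),(1,2)$\\
cap & $11\to00$ & $(0,0),(1,0),(1,1),(0,1)$\\
cup & $00\to11$ & $(1,0),(0,0),(0,1),(1,1)$\\
\bottomrule
\end{tabular}
\end{center}
The exchanges are parallel. They swap two different letters in positions $i$ and $i+2$, whatever the
letter between them.

Place one or more gadgets on disjoint columns of a band of height two, and continue all other ports
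straight down. This can always be completed to a filling, which we call a \emph{round}. Indeed, a
gadget has vertical edges in its first and last columns. One chosen gadget absorbs the blocks on both
of its sides, and every other gadget or straight edge absorbs the block on its side away from the
chosen one.

Call a word \emph{bad} if it is $00\cdots0$, or if it has odd length and is $0101\cdots010$. A bad
word is the only word of its type.

\begin{lemma}[Parallel fillings]\label{lem:parallel}
A band of width $w$ and height $h$ has a parallel filling from $X$ to $Y$ in each of these cases.
\begin{enumerate}
\item[(a)] $X$ and $Y$ have the same type and are not bad, $h$ is even, and $h\ge2w$.
\item[(b)] $X$ and $Y$ have $p$ ones each, $1\le p<\lfloor w/2\rfloor$, the band is balanced, and
  $h\ge4w+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:extend} it suffices to reach some even height between $2$ and $2w$. If
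$X\ne Y$, turn $X$ into $Y$ by odd--even transposition sort, first on the even positions and then on
the odd ones. Simultaneous transpositions occupy disjoint triples of columns. Omit transpositions of
equal letters, and omit rounds that become empty. At most $\alpha+\beta=w$ rounds remain.

If $X=Y$ and $X_i\ne X_{i+2}$ for some $i$, make this exchange and undo it. In the remaining case
$X=Y$ has period two and is not bad, so it begins or ends with $1$. Continue all ports straight down
through two rows. One outermost block is empty, and the vertical edges absorb the others.

(b) For even $h$ the words have the same type, and (a) applies. Let $h$ be odd. Split a single row
into $p-1$ intervals of length two followed by one longer interval. Traversing each interval from
one end to the other gives a parallel filling of height one, from some $X'$ to some $Y'$. We choose
the directions so that $X'$ has the type $(a,b)$ of $X$. An interval of even length has an end of
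each parity, so this is possible for even $w$. For odd $w$ the last interval has two even ends, and
we need $a\ge1$. This holds, since $a=0$ would give $\phi(Y)=p+2$ by \eqref{eq:balance}.

Now \eqref{eq:balance} gives $\phi(Y')=\phi(Y)$, so $Y'$ and $Y$ have the same type. Use (a) with
height $2w$ from $X$ to $X'$, and with height $h-1-2w$ from $Y'$ to $Y$.
\end{proof}

\subsection{Arbitrary pairings}

Call the flux values $\alpha$ and $-\beta$ \emph{extreme}.

\begin{lemma}[Short fillings]\label{lem:short}
If a filling of even height from $X$ to $Y$ exists and $\phi(X)$ is not extreme, then there is one
with the same pairing and even height at most $2w^2+4w$. Here height zero is allowed for the
parallel pairing with $X=Y$.
\end{lemma}
\begin{proof}
Let $\phi=\phi(X)=\phi(Y)$. The types of flux $\phi$ are $(a,a-\phi)$ with $a$ in the interval
\[
J=[\max(0,\phi),\ \min(\alpha,\beta+\phi)].
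\]
Since $-\beta<\phi<\alpha$, we have $w\ge2$, and $J$ contains at least two integers.

First ignore the columns and consider an ordered list of strands. A cap joins two consecutive
strands and removes them from the list, which lowers $a$ by one. A cup inserts two consecutive
strands joined to each other, which raises $a$ by one. The given pairing is non-crossing. So it is
produced, without closed loops, by $p$ caps followed by $q$ cups, where $p,q\le w/2$ count its
top--top and bottom--bottom pairs.

A cap followed by a cup can be replaced by a cup followed by a cap: insert the new pair first, and
if it belongs in the same place as the pair to be capped, put it just to the right of that pair.
This keeps the pairing and creates no loop. Hence the pairing can be produced with the $p$ caps and
$q$ cups interleaved in any prescribed order. Choose an order that keeps $a$ in $J$: move
monotonically from the value for $X$ to the value for $Y$, and then oscillate between that value and
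a neighbour in $J$.

Now realize the steps in the band. To cap strands $i$ and $i+1$ at type $(a,b)$, take a word of
length $w-2$ and type $(a-1,b-1)$. It exists because $a-1$ and $a$ lie in $J$. Insert $11$, or $00$,
after its $(i-1)$-th one (at the start if $i=1$). The two resulting words have types $(a,b)$ and
$(a-1,b-1)$, and one round with a cap gadget leads from the first to the second. Cups are symmetric.
Before, between and after these rounds we must pass between words of equal type. If the words are
equal, we do nothing. If they differ they are not bad, and Lemma~\ref{lem:parallel}(a) uses $2w$
rows. The total height is at most $2w+2w(w+1)$.
\end{proof}

\begin{lemma}[Thin rectangles]\label{lem:thin}
In a solvable instance with $w$ columns and any number of pairs, shortening a gap of at least
$2w^2+4w+3$ rows preserves solvability.
\end{lemma}
\begin{proof}
This is clear for $w=1$, so let $w\ge2$. Fix a solution. Let $X_0$ be the word of its edges above
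the first row of the gap, and $X_i$ the word below the $i$-th row. By \eqref{eq:balance},
$\phi(X_i)+\phi(X_{i+1})=2(\alpha-\beta)$.

Suppose that $\phi(X_0)$ and $\phi(X_1)$ are both extreme. For odd $w$ their sum would be $w+1$, $1$
or $1-w$, none of which is $2$. So $w$ is even, and the $X_i$ alternate between $1010\cdots10$ and
$0101\cdots01$. Every cell of the gap then has one vertical edge, and the horizontal edges of each
row form its unique perfect matching. The first two rows are a parallel filling from $X_0$ to
$X_2=X_0$, and we delete them.

Otherwise take $i\in\{0,1\}$ with $\phi(X_i)$ not extreme, and apply Lemma~\ref{lem:short} to the
$2w^2+4w+2$ rows below $X_i$. The gap loses a positive even number of rows and keeps at least one.
Lemma~\ref{lem:extend} restores all but two of the lost rows.
\end{proof}

\section{Arcs and tiles}\label{sec:arcs}

\subsection{Untangling arcs}

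A \emph{surface} is a closed disc in the plane with finitely many holes, possibly none. Curves are
piecewise linear and cross transversally. An \emph{arc} is a simple curve that meets the boundary
exactly in its two ends, and an \emph{arc system} is a finite set of disjoint arcs. To \emph{redraw}
a system is to replace it by one joining the same pairs of points. We use a standard consequence of
the classification of surfaces (see~\cite[\S1.3]{fm}).
\begin{itemize}
\item[(T)] Every orientation-preserving homeomorphism between the boundaries of two such surfaces
  extends to a homeomorphism between the surfaces.
\end{itemize}

Every arc system $\Gamma$ in a surface $\Sigma$ has a \emph{dual tree}, by which we mean a tree in
the interior of $\Sigma$ that crosses each arc exactly once. To obtain one, draw the dual graph, with
a vertex in each component of $\Sigma\setminus\bigcup\Gamma$ and an edge across each arc. This graph
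is connected. While it has a cycle, detach one end of an edge of that cycle by shortening the edge
slightly. When drawing the graph we may also add leaves at prescribed boundary points other than
the ends of $\Gamma$, without further crossings.

\begin{lemma}[Untangling]\label{lem:untangle}
Let $\Gamma$ be a system of $\nu$ arcs in $\Sigma$, and let $\delta_1,\dots,\delta_t$ be disjoint
arcs whose ends are not ends of $\Gamma$. Suppose that
\begin{enumerate}
\item[(a)] the $\delta_i$ have their ends on the outer boundary and cut $\Sigma$ into pieces
  $\Sigma_0,\dots,\Sigma_t$, with $\delta_i$ between $\Sigma_{i-1}$ and $\Sigma_i$, or
\item[(b)] $\Sigma$ is an annulus, $t=1$, and $\delta_1$ joins its two boundary circles.
\end{enumerate}
Then $\Gamma$ can be redrawn to cross each $\delta_i$ at most $4\nu$ times. After cutting along the
$\delta_i$, each piece contains at most $5\nu$ arcs.
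\end{lemma}
\begin{proof}
(a) Take a dual tree with a leaf $\rho$ on the outer boundary of $\Sigma$ in
$\Sigma_0\setminus\delta_1$, and a leaf on each hole. Let $A_i$ be the part of the outer boundary of
$\Sigma$ in $\Sigma_0\cup\dots\cup\Sigma_{i-1}$. It is an interval containing $\rho$, with the same
ends as $\delta_i$. Let $F_i$ consist of $A_i$, the boundaries of the holes in these pieces, and the
tree paths from $\rho$ to these holes. Then $F_1\subset\dots\subset F_t$, and each $F_i$ becomes
contractible when its holes are filled in.

Take thin regular neighbourhoods of the $F_i$ in $\Sigma$, with widths strictly increasing in $i$.
Their frontiers are disjoint arcs $\delta'_1,\dots,\delta'_t$. The arc $\delta'_i$ crosses $\Gamma$
at most once near each of the $2\nu$ ends, at most twice near each of the $\nu$ crossings with the
tree, and nowhere else. The $\delta'_i$ distribute the holes and the ends of $\Gamma$ among their
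pieces exactly as the $\delta_i$ do. So a homeomorphism of $\partial\Sigma$ close to the identity
fixes the ends of $\Gamma$ and moves the ends of each $\delta'_i$ to those of $\delta_i$. Extend it
by maps $\delta'_i\to\delta_i$, and then over the pieces by (T). The image of $\Gamma$ is the
required system.

(b) A dual tree with leaves at the ends of $\delta_1$ contains an arc $\delta'_1$ between them with
at most $\nu$ crossings. Cutting along either arc gives a disc. By (T), a homeomorphism fixing
$\partial\Sigma$ takes $\delta'_1$ to $\delta_1$, and again we take the image of $\Gamma$.

In both cases the boundary of a piece carries at most $2\nu+2\cdot4\nu$ ends of arcs.
\end{proof}

\subsection{From arcs to paths}

The next lemma is the familiar routing along concentric rings.

\begin{lemma}[Rings]\label{lem:rings}
Consider a grid graph with at least $2m$ vertices along each side, and at most $m$ disjoint
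non-crossing pairs of border vertices, all at distance at least $m$ from the corners. Then the pairs
can be joined by disjoint paths.
\end{lemma}
\begin{proof}
Open the border cycle at a corner, so that the pairs span intervals that are nested or disjoint. Give
a pair level $0$ if no pair is nested in it, and otherwise one more than the largest level nested in
it. All levels are less than $m$. For a pair of level $d$, go $d$ steps straight inward from both
vertices, and connect them along the ring at distance $d$ from the border, following their interval.
The inward segments are disjoint, by the assumptions on the sides and corners. A ring segment passes
only border vertices of lower level, whose inward segments stop short of it. Pairs of equal level
have disjoint intervals.
\end{proof}

Partition the rows, and also the columns, into intervals of at least four lines. The products of
these intervals are \emph{tiles}. A tile is \emph{even} if its area is even. A \emph{route} is a
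sequence of distinct even tiles in which consecutive tiles share a side.

\begin{lemma}[Tiles]\label{lem:tiles}
\leavevmode
\begin{enumerate}
\item[(a)] Let $u$ and $v$ be cells of different shades in the first and last tile of a route. Then
  some $u$--$v$ path covers exactly the tiles of the route.
\item[(b)] Suppose that disjoint paths join the pairs of an instance and cover exactly a union of
  tiles. If all uncovered tiles are even and no endpoint has an uncovered neighbour, the instance is
  solvable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Between consecutive tiles choose an edge leading from a cell with the shade of $v$ to a cell
with the shade of $u$. The entry and exit of each tile then have different shades, and IPS applies.

(b) Take an uncovered tile $T$ next to a covered tile $T'$. Let $x$ be a non-corner cell on the side
of $T'$ facing $T$. It has two path edges and neither enters $T$, so some path edge $xy$ runs along
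that side. Let $x',y'\in T$ be the neighbours of $x,y$. By IPS there is a Hamiltonian $x'$--$y'$ path
of $T$, and we insert it between $x$ and $y$. Repeat until all tiles are covered.
\end{proof}

\section{Proof of Theorem A}\label{sec:proofA}

We make no attempt to optimize constants. Put
\[
c=27\cdot5^{10},\qquad K=3600c,\qquad \mu=2k+4,\qquad N_*=2\mu(K+1)^{7\mu},
\]
\[
G(k)=KN_*+2N_*^2+4N_*+3 .
\]
Let $I$ be solvable and have a gap of more than $G(k)$ lines, which we may take to be rows. Let $I'$
be the shortened instance. All constructions take place in $I'$ unless $I$ is mentioned.

\subsection{Choosing the scale}

\emph{Mark} the endpoints and the corner cells, at most $\mu$ cells in all. A \emph{run} is a maximal
interval of rows or of columns without marked cells. Fix a minimum spanning tree of the marked cells
in the $\ell_1$ metric. Form a list, with repetitions, of
\begin{itemize}
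\item the lengths of all runs,
\item the lengths of the edges of the spanning tree, and
\item the distances from each marked cell to the four border lines.
\end{itemize}
The list has at most $7\mu$ entries. Start with $N=2\mu$. While some unused entry is at most $KN$,
add it to $N$. Call the entries used \emph{short} and the others \emph{long}. At the end,
\begin{equation}\label{eq:scale}
N=2\mu+(\text{sum of the short entries})\le N_*,\qquad\text{every long entry exceeds }KN .
\end{equation}

The shortened gap contains a run of at least $G(k)-2>KN$ rows, which is long. If no run of columns
is long, then $C\le N$, and Lemma~\ref{lem:thin} applied to $I$ finishes the proof. From now on both
axes have a long run. Put
\[
m=cN,\qquad D=120m,
\]
so that every long run has more than $30D$ lines.

\subsection{Boxes, frames and rooms}

\paragraph{Tiles.}
Partition the rows into intervals of four rows, except for one \emph{special} interval of four to
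seven rows that contains a middle row of some long run. Do the same for the columns. Every tile is
even, except possibly the product of the two special intervals.

\paragraph{Boxes.}
Removing the long runs from an axis leaves at least two intervals, the \emph{clusters}. Since the
corners are marked, the first and last clusters contain the border lines. For each product of a row
cluster and a column cluster that contains a marked cell, take the bounding rectangle of its marked
cells. Extend it to every border line that the product meets. The smallest rectangle of tiles
containing the result and its neighbouring cells is a \emph{box}. The last step adds at most four
lines on each side.

The boxes are far apart, they contain all endpoints and their neighbours, and their sides are
multiples of four. No box touches two opposite borders.

\begin{lemma}\label{lem:perimeter}
Each box has sides at most $2N$, and the perimeters of the boxes sum to at most $18N$.
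\end{lemma}
\begin{proof}
By \eqref{eq:scale}, the clusters of both axes together have at most $N$ lines. So two marked cells
in one product are at distance at most $N$. By minimality of the spanning tree, every edge on the
tree path between them has length at most $N$. Such an edge is short and cannot cross a long run.
Thus the marked cells of each product span a subtree of short edges.

The height plus the width of their bounding rectangle is at most $2$ plus the length of this
subtree. Extending it to a border line adds at most the distance of one of these cells from that
line. This distance is at most $N$, so it is a short entry. No entry is charged twice. Hence, before
the last step, all heights and widths sum to at most $N$. The last step adds at most $8\le N$ to
each of them, and at most $16\mu\le8N$ to the sum.
\end{proof}

\paragraph{Frames and rooms.}
The \emph{zone} of a row cluster is the smallest union of tile rows that contains all rows within
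distance $4D$ of it. One \emph{extra} row zone consists of $5D/4$ consecutive tile rows, starting
with the special one. Column zones are defined likewise, except that the extra column zone has $D/4$
tile columns. Consecutive zones are more than $5D$ lines apart. Split the space between them, along
a tile boundary, into two \emph{corridors} of at least $D$ lines each.

A product of two zones is a \emph{frame}. Every other product of two zones or corridors is a
\emph{room}. The product of the two extra zones is the frame called the \emph{mixer}. Its width lies
in $[D,D+3]$, its height lies in $[5D,5D+3]$, and all tiles outside it are even. Each box lies in its
own frame, which touches the same borders as the box. In every other direction the frame extends at
least $4D-4$ lines beyond the box.

Every side of a frame or room has at least $D/4=30m$ tiles. Call a tile on such a side
\emph{central} if it is at least $m$ tiles away from both end tiles. Each side has at least $28m$
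central tiles.

\subsection{Leaving the boxes}

We may regard the two deleted rows as lying in the middle of their long run. Each box then has a
copy in $I$, with the same endpoints and shades. Fix a solution of $I$, and copy its part inside
each box to $I'$. The solution edges that leave a box are the \emph{ports} of the box. Outside the
boxes, the solution of $I$ consists of $n$ port-to-port paths, where $1\le n\le9N$ by
Lemma~\ref{lem:perimeter}.

Ports may be adjacent to each other, so we spread them out. Consider a side of a box that has at
least one port, and let $X$ be its word, of length $w\le2N$. We attach two bands to it, rotated to
point away from the box.
\begin{itemize}
\item The \emph{arm} has width $w$ and height $D$ and stands on the side. Both its words are $X$.
\item The \emph{head} has width $D$ and height $2D$ and stands on the arm. It is flush with the arm
  on one side and overhangs on the other, in a direction in which the box does not touch the border.
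  Its inner word is $X$ padded with zeros. Its outer word has the same type, with its ones in
  distinct tiles of the middle third.
\end{itemize}
Such an outer word exists, because the middle third has $10m\ge w$ tiles and each has positions of
both parities. All these words are nonzero and have even length, so they are not bad. Give the arm
and head parallel fillings by Lemma~\ref{lem:parallel}(a). From each outer port of the head, reserve
the straight line of tiles to the boundary of the frame, and call it a \emph{lead}.

Arms, heads and leads are unions of tiles inside the frame. Those of different sides are disjoint.
For the top side, say, the arm lies directly above the box, while the head and leads lie more than
$D$ rows above the box and less than $D$ columns to its left or right. Each lead ends in a central
tile. The ends of the leads occur around the frame in the same order as the ports around the box.

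\subsection{Sending every path through the mixer}

View cells as unit squares. The rectangle of $I$ with the boxes removed is a surface, in which the
$n$ outside paths form an arc system. The boundary of a thin neighbourhood of a dual tree is a simple
closed curve that crosses each arc exactly twice. Open this curve at a point off the arcs and thicken
it. We obtain a thin topological rectangle $Q$, which the arcs traverse in $2n$ parallel segments
from one long side to the other. Remove the interior of $Q$. There remain $3n$ arcs, and \emph{each
has at least one end on $Q$}. Also remove one small disc, away from the arcs, for each frame that
contains no box, does not touch the border, and is not the mixer.

The resulting surface has as many holes as the union $\Sigma$ of the rooms of $I'$. Boxes and frames
that touch the border only indent the outer boundary, and those with ports occur along it in the
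same order in both surfaces. So there is an orientation-preserving homeomorphism between the
boundaries that sends
\begin{itemize}
\item each port of a box to the end of its lead, and
\item the $2n$ ends on one long side of $Q$ to the edges of distinct central tiles on the top of the
  mixer, and the $2n$ ends on the other side likewise to the bottom.
\end{itemize}
By (T) we obtain a system $\Gamma$ of $3n$ arcs in $\Sigma$, each with an end on the mixer. It has
the following property, which depends only on the pairs of points it joins.
\begin{itemize}
\item[($*$)] Join the $i$-th end on the top of the mixer to the $i$-th end on the bottom, for each
  $i$. Then $\Gamma$, the leads, and the paths in the heads, arms and boxes form exactly $k$ curves,
  from $s_j$ to $t_j$ for $1\le j\le k$, and no closed curve.
\end{itemize}

\subsection{Routing through the rooms}

We cut $\Sigma$ into its rooms in at most ten stages. At each stage we first redraw the arcs within
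each current piece by Lemma~\ref{lem:untangle}. This keeps their ends, so the pieces still fit
together and ($*$) is preserved. Crossing points are kept off the corners of rooms by small
perturbations.
\begin{enumerate}
\item Cut along all horizontal lines that separate two adjacent corridors. Case (a) applies.
\item Cut each resulting piece along all vertical lines that separate two adjacent corridors. Case
  (a) applies again.
\item Each piece now consists of the rooms around one frame. It is a ring of eight rooms or, at the
  border, a chain of five or three. Cut along the common sides of these rooms one at a time. This
  takes at most eight stages. The first cut of a ring uses case (b), and all others use case (a) with
  $t=1$.
\end{enumerate}
In the end each room contains at most $5^{10}\cdot3n\le m$ arcs.

On each common side of two rooms, slide the at most $2m$ crossing points to distinct central tiles,
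keeping their order. The ends on frames already face central tiles. In each room we now have at most
$m$ non-crossing pairs of central tiles. Join them by Lemma~\ref{lem:rings}, applied to the grid of
tiles of the room. Concatenating these paths and the leads gives $3n$ disjoint routes, one for each
arc of $\Gamma$.

\subsection{Covering all cells}

Where a route ends at a head, its end cell is prescribed by the port. Where it ends at the mixer, we
may choose any cell of its end tile adjacent to the mixer, and both shades are available. Every
route has an end at the mixer, so we can give each route two end cells of different shades. Cover
the routes by Lemma~\ref{lem:tiles}(a).

Let $Z$ be the set of the $4n$ chosen cells next to the mixer $M$, and let $Z'$ be the set of their
neighbours in $M$. The edges between $Z$ and $Z'$ make $M$ a band with $2n$ ports at the top and $2n$
at the bottom. We check that it is balanced. Let $E$ be the set of endpoints, and $U$ the union of
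the boxes, arms, heads and routes. The paths built so far cover exactly $U$ and end in $E\cup Z$, so
\[
\sigma(U)=\tfrac12\sigma(E)+\tfrac12\sigma(Z).
\]
The whole rectangle of $I'$ has sign sum $\frac12\sigma(E)$. Indeed, this holds for $I$ by
\eqref{eq:parity}, and deleting two consecutive rows changes neither quantity. The cells outside
$U\cup M$ form even tiles, of sign sum zero. Therefore
\[
\sigma(M)=\tfrac12\sigma(E)-\sigma(U)=-\tfrac12\sigma(Z)=\tfrac12\sigma(Z'),
\]
which says that $M$ is balanced.

Since $2n<D/2$ and $5D\ge4(D+3)+1$, Lemma~\ref{lem:parallel}(b) gives a parallel filling of $M$. By
($*$), we now have disjoint paths that join the $k$ pairs and cover exactly $U\cup M$. All other tiles
are even, and the neighbours of the endpoints lie in boxes. By Lemma~\ref{lem:tiles}(b), $I'$ is
solvable. \qed

\section{Proof of Theorem B}\label{sec:proofB}

In this section a cell is $(x,y)$, where $x$ is its column and $y$ its height above the bottom row.
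Put $h_i=2^{i-1}-1$, so that $h_1=0$ and $h_{i+1}=2h_i+1$. As in~\cite{ak}, each new path forces all
earlier strands to fold around it.

\subsection{The instance and its solution}

The rectangle has heights $0,\dots,2h_k$. From left to right it consists of stages $2,\dots,k$ and
a final fold. Stage $i$ covers heights $0,\dots,2h_i$ of its columns, and one strand leaves it to
the right at each of these heights. The endpoint $t_i$ will be $(x_i,h_i)$.

\emph{Stage $2$} has four columns. Put $s_1=(0,0)$, $s_2=(1,0)$ and $t_1=(2,0)$. The strands from
these cells go up to heights $2$, $1$ and $0$, respectively, and then right.

\emph{Stage $i\ge3$} receives $h_i$ strands, at heights $0,\dots,h_i-1$, and has three parts.
\begin{itemize}
\item In the first $h_i$ columns, numbered from $0$, the strand at height $y$ goes right to column
  $h_i-1-y$ and up to height $y+h_i+1$. It then goes right to the end of the stage.
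\item The next column has $s_i$ at height $0$. Its strand goes up to height $h_i$ and then right.
\item There are $h_{i-1}+1$ more columns, the last of which is $x_{i-1}$. The strand from $t_{i-1}$
  leaves to the right. For $1\le d\le h_{i-1}$, a $\sqsubset$-shaped strand joins the two cells
  $(x_{i-1},h_{i-1}\pm d)$ by way of column $x_{i-1}-d$.
\end{itemize}

The \emph{final fold} has $h_k+1$ columns, the first of which is $x_k$. The strand at height $h_k$
ends at $t_k$. For $1\le d\le h_k$, a $\sqsupset$-shaped strand joins the cells $(x_k,h_k\pm d)$ by
way of column $x_k+d$.

The middle strand leaving stage $i$ comes from $s_i$. We claim that joining the outgoing heights $y$
and $2h_i-y$, for all $y<h_i$, connects $s_j$ to $t_j$ for all $j<i$ and creates no cycle. This is
clear for $i=2$. For $i\ge3$, the strand that enters at height $y$ leaves at $y+h_i+1$ and comes back
at $2h_{i-1}-y$. If $y=h_{i-1}$, it comes from $s_{i-1}$ and ends at $t_{i-1}$. Otherwise a
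$\sqsubset$-shaped strand joins it to the strand that entered at height $2h_{i-1}-y$. So the claim
follows from the claim for $i-1$.

With the final fold, all $k$ pairs are therefore joined. Each stage has even width, since
$h_i+h_{i-1}+2$ is even for $i\ge3$, and its top row is one horizontal path segment. Split that row
into consecutive pairs of cells, and replace the edge of each pair by a U-shaped path through the
cells above it. This gives a solution. The top $h_k=2^{k-1}-1$ rows form a gap.

\subsection{The top gap cannot be shortened}

Let $P_1,\dots,P_k$ be any disjoint paths that join the pairs in the half-plane $y\ge0$. Write
$P_{<i}=P_1\cup\dots\cup P_{i-1}$, and let $E_i$ be the vertical path from $t_i$ down to $(x_i,0)$.
From left to right, the bottom row meets
\[
s_1,\ s_2,\ E_1,\ s_3,\ E_2,\ \dots,\ s_k,\ E_{k-1},\ E_k .
\]
An \emph{$i$-escape} is a walk in the half-plane that starts at $s_i$, avoids $E_1,\dots,E_{i-1}$,
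and ends in the bottom row to the right of all of them. We prove by induction on $i\le k$ that
\begin{enumerate}
\item[(i)] every $i$-escape contains at least $h_i$ distinct cells of $P_{<i}$, and
\item[(ii)] $P_i$ avoids $E_1,\dots,E_{i-1}$, and $E_i\setminus\{t_i\}\subseteq P_{<i}$.
\end{enumerate}
Both are trivial for $i=1$. Suppose that they hold up to some $i<k$.

For (i), let $\gamma$ be an $(i+1)$-escape, which we may assume to be a simple path. By (ii),
$P_i\cup E_i$ is a simple path. Its ends alternate with those of $\gamma$ along the bottom row, so
the two paths share a cell $z$. Since $\gamma$ avoids $E_i$, we have $z\in P_i$. Follow $P_i$ from
$s_i$ to $z$, and then $\gamma$ to either of its ends. Both walks are $i$-escapes. So each of the two
parts of $\gamma-z$ contains at least $h_i$ cells of $P_{<i}$. Together with $z$, this gives
$2h_i+1=h_{i+1}$ cells of $P_{<i+1}$.

For (ii), the paths $E_1,\dots,E_i$ lie in $P_{<i+1}$, so $P_{i+1}$ avoids them. Hence $P_{i+1}$
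followed by $E_{i+1}$ is an $(i+1)$-escape. By (i), all $h_{i+1}$ cells below $t_{i+1}$ belong to
$P_{<i+1}$. This completes the induction.

Now suppose that the $P_i$ lie in the shortened rectangle. Follow $P_k$, go straight up from $t_k$
until outside the rectangle, and go round its right side to height $0$. This is a $k$-escape. It can
meet $P_{<k}$ only in the $h_k-2$ cells of the rectangle above $t_k$, which contradicts (i). \qed

\section{Discussion}

On rectangles, Zig-Zag Numberlink is fixed-parameter tractable in the number of pairs, and the gap
threshold is $2^{\Theta(k)}$. Theorem~B shows that no rule which shortens every gap above a
polynomial length can be correct. We have not determined the base of the exponential. The function
$f(k)$ is doubly exponential because the kernel may have exponentially many cells, and we do not know
whether time $2^{\mathrm{poly}(k)}$ suffices for the decision problem. It would also be useful to have
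a short explicit catalogue for three pairs, in the style of~\cite{zzyzek}.

\end{document}
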